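# Possibilistic Computation Tree Logic over Finite Markov Chains with Rare Transitions: Decidability and Complete Axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibility degrees can be read as orders of magnitude of small probabilities. We ask what this reading does to possibilistic computation tree logic (PoCTL). A model is a sequence of Markov chains on a fixed finite graph. The possibility of a path event is the magnitude of its probability, on a scale that turns sums into maxima and products into minima. On finite horizons this is the usual max–min semantics. Unbounded until behaves differently: Li's formula with no finitely-valued Kripke model acquires a model with two states. We prove that satisfiability for the unbounded language, with arbitrary nesting and arbitrary rational thresholds, is EXPTIME-complete, and that models of exponential size suffice. We also give a sound and weakly complete system with finitely many axiom schemes. Thus finite satisfiability for probabilistic CTL, which is undecidable with numerical bounds, becomes decidable when the bounds refer to these magnitudes.

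## 1. Introduction

Branching-time logic has been extended to uncertain systems in several ways. Probabilistic CTL (PCTL) [3] bounds the probability of a path event in a Markov chain. Possibilistic CTL (PoCTL) [2] bounds its possibility in a possibilistic Kripke structure (PKS), taking minima along paths and suprema over paths.

Li [1] proved that PoCTL over finitely-valued PKSs has the finite-model property, an EXPTIME-complete satisfiability problem, and a weakly complete axiomatization. He also gave a formula $\Lambda_\infty$ that is satisfiable but has no finitely-valued model. Roughly, it says that an event is implausible at each step and yet plausible in the long run.

Rare faults behave in just this way, and a two-state Markov chain exhibits the behavior. This suggests a question. *Suppose that the degrees of a finite PKS are the magnitudes of the transition probabilities of a Markov chain, and that the possibility of every path event is the magnitude of its probability. Which PoCTL formulas are then valid?* The resulting set function is maxitive, as in [1]. Its values, however, come from Markov chains, and finite satisfiability for PCTL is undecidable [4].

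The closest earlier results concern qualitative probabilistic logics, which distinguish only probability zero, positive probability and probability one. Such logics were decided and axiomatized by Lehmann and Shelah [5] and by Hart and Sharir [6]. Brázdil et al. [7] proved that finite satisfiability for qualitative PCTL is EXPTIME-complete. That logic is the fragment of ours with the single possibility bound $>0$. The decidable quantitative fragments of [8, 9, 10] restrict the temporal operators or their nesting. Links between qualitative uncertainty and extreme probabilities are classical [11, 12], and Friedman and Halpern [13] studied Markovian plausibility on events determined by finite prefixes. We know of no earlier decision procedure or axiomatization for nested unbounded until with bounds on magnitudes.

We answer the question for finite state spaces. Satisfiability for the unbounded language is EXPTIME-complete, and every satisfiable formula has a model with at most one state per type. The valid formulas are the theorems of a finite list of schemes (Theorem 2). They neither include nor are included in the validities of [1]. We also determine exactly when a chain and its PKS agree on all until events (Proposition 1).

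The difficulty is that a chain may remain in a set of states long enough to take a very rare exit. Such sets form the nested hierarchy known from metastability theory [14, 15]. Two of our axioms describe minimal sets with a given exit. They let us recover the hierarchy among maximal consistent sets, where no probabilities are available. We record it by ranking the edges between types, and convert the ranks into probabilities by adding up weighted cycles and paths. The cycle condition on ranks is a form of max-balancing [16], and our computation of ranks follows the lifting method for progress measures [17].

Section 2 defines the semantics and compares it with that of [1]. Section 3 gives the decision procedure and builds models from its output. Section 4 presents the axioms and proves the completeness of both the calculus and the procedure. Section 5 concludes.

## 2. Preliminaries

### 2.1. Degrees of small probabilities

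Let $I\subseteq\{2,3,\dots\}$ be infinite. The *degree* of a sequence $p=(p_n)_{n\in I}$ in $[0,1]$ is
$$
\deg p=\lim_{n\in I}\frac{\log n}{\log n+\log(1+\log(1/p_n))},
$$
where the quotient is $0$ if $p_n=0$. For $0<r\le1$, the sequence $\eta_r=(\exp(1-n^{1/r-1}))_n$ has degree $r$. Directly from the definition,
$$
\deg(p+q)=\max(\deg p,\deg q),\qquad \deg(pq)=\min(\deg p,\deg q),\tag{1}
$$
where $p+q\le1$ in the first law. Also, $p=O(q)$ implies $\deg p\le\deg q$. The double logarithm appears because the second law identifies $p$ with $p^2$.

Any finitely many sequences have degrees after $I$ is replaced by a suitable infinite subset. This changes no degree that already exists, and we do it without comment.

### 2.2. PoCTL formulas and their core forms

State formulas are built from $\mathit{true}$ and atoms by $\neg$, $\wedge$ and $Po_J(\varphi)$, where $J\subseteq[0,1]$ is an interval with rational endpoints. In the *unbounded language*, $\varphi$ is a next formula $\bigcirc\Phi$, an until formula $\Phi\,U\,\Psi$, or a release formula $\Phi\,R\,\Psi$. Eventually ($\Diamond$) and always ($\Box$) are special cases. The operator $Ne_J$ is defined through $Ne(\varphi)=1-Po(\text{not }\varphi)$.

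A finite PKS is a triple $(S,P,L)$ with $P:S\times S\to[0,1]$, with $\max_tP(s,t)=1$ for each $s$, and with a labeling $L$ by atoms. The possibility $Po_s(\varphi)$ is the maximum, over paths from $s$ satisfying $\varphi$, of the least weight on the path. It is $0$ if there is no such path.

**Definition 1 (Rare-transition chain).** A *rare-transition chain*, or *chain*, is a triple $(S,Q,L)$ where $S$ is finite and nonempty, $L$ is a labeling, and $Q=(Q_n)_{n\in I}$ is a sequence of stochastic matrices on $S$. We require that:

- each entry $Q(s,t)$ is identically zero, or is everywhere positive and has positive degree;
- the sequence $\Pr_s(A\,U\,B)$ has a degree for all $s\in S$ and $A,B\subseteq S$.

Atoms and Boolean connectives have their usual meaning, and
$$
s\models Po_J(\varphi)\iff\deg\Pr\nolimits_s(\varphi)\in J.
$$
The *skeleton* of the chain is the PKS $(S,\deg Q,L)$.

Every finite PKS is a skeleton: replace each positive weight $r$ by $\eta_r$ and normalize the rows. By (1), a chain and its skeleton give the same value to each event determined by a bounded number of steps. From now on, satisfiability and validity refer to chains.

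A *level* is an interval $[r,1]$ with $0<r\le1$, or $(r,1]$ with $0\le r<1$, where $r$ is rational. A sequence is *$\ell$-large* if its degree lies in the level $\ell$, and *$\ell$-small* otherwise. A finite sum is large exactly when some summand is large. A finite product is large exactly when all its factors are. The subscript $0$ denotes the level $(0,1]$. Put
$$
X_\ell\Phi=Po_\ell(\bigcirc\Phi),\qquad \langle A\rangle_\ell\Phi=Po_\ell(A\,U\,(\neg A\wedge\Phi)),
$$
$$
\mathsf{EF}\,\Phi=\langle\neg\Phi\rangle_0\Phi,\qquad\mathsf{AG}\,\Phi=\neg\mathsf{EF}\neg\Phi .
$$
Thus $\langle A\rangle_\ell\Phi$ says that, with $\ell$-large probability, there is a first state outside $A$ and it satisfies $\Phi$. A finite path of positive probability has positive degree, so $\mathsf{EF}$ is ordinary reachability.

Interval bounds reduce to Boolean combinations of levels. Moreover,
$$
Po_\ell(\Phi\,U\,\Psi)\equiv\langle\Phi\wedge\neg\Psi\rangle_\ell\Psi,\qquad
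Po_\ell(\Phi\,R\,\Psi)\equiv Po_\ell\big(\Psi\,U\,((\Phi\wedge\Psi)\vee\mathsf{AG}\,\Psi)\big).
$$
The second equivalence holds because almost every path enters a bottom strongly connected component and visits all its states.

We therefore take $X_\ell$ and $\langle\cdot\rangle_\ell$ as primitive and regard the other operators as abbreviations. The size $|\Lambda|$ counts distinct subformulas and the bits of thresholds. Expanding abbreviations increases it only linearly. By (1), bounded until can be eliminated through the unfolding of [1], in which case size is measured afterwards.

### 2.3. Why the probabilistic reading matters

**Example 1 (A two-state model of $\Lambda_\infty$).** The formula of [1, Example 1] is
$$
\Lambda_\infty=\chi\wedge Po_{\ge1/2}(\chi\,U\,a),\qquad\chi=\neg a\wedge Ne_{>1/2}(\bigcirc\neg a).
$$
Take states $s,z$, where $z$ is absorbing and $a$ holds only at $z$. Let $Q(s,z)=\eta_{1/4}$ and $Q(s,s)=1-\eta_{1/4}$. At $s$, the necessity of $\bigcirc\neg a$ is $3/4$ and the probability of $\chi\,U\,a$ is $1$. So $s\models\Lambda_\infty$.

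Conversely, $\mathsf{AG}\,\mathsf{EF}\,a\to Po_{\ge1}(\Diamond a)$ is valid over chains, but fails at $s$ in the skeleton. The two logics are therefore incomparable.

The skeleton does not determine truth in the chain. A state with a loop and two exits, of probabilities $\eta_{1/4}$ and $\eta_{1/4}^2$, is almost always left by the first exit, although the two have equal degree.

The next lemma describes how rare exits come to be taken. Its proof is a standard renewal argument; compare [15, Lemma 2.6]. Fix a level and a set $\Xi$ of states. For $C$ disjoint from $\Xi$, let $f_C(x)$ be the probability from $x$ that the first state outside $C$ exists and lies in $\Xi$. Say that $C$ *leaks* if $f_C(x)$ is large for some $x\in C$.

**Lemma 1 (Minimal leaking sets).** *Let $C$ be a minimal leaking set, and let $x,y\in C$.*

1. *$f_C(x)$ is large.*
2. *The probability from $x$ of leaving $C$ before visiting $y$ is small.*
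3. *If $Q(x,\Xi)$ is small, then so is $Q(x,S\setminus C)$.*

*Proof.* Let $g(x,y)$ be the probability from $x$ of leaving $C$ into $\Xi$ before visiting $y$. It is $0$ if $x=y$ and $f_{C\setminus\{y\}}(x)$ otherwise, so it is small by minimality. Since $f_C(x)\le g(x,y)+f_C(y)$ for all $x,y\in C$, and some value of $f_C$ on $C$ is large, all of them are.

Consider a round that starts at $x$ and stops either on leaving $C$ or at a prescribed return to $x$. Let $\alpha$ be the probability that it stops in $\Xi$, and $\beta$ the probability that it stops outside $C$. The strong Markov property gives $f_C(x)\le\alpha+(1-\beta)f_C(x)$, that is, $\beta f_C(x)\le\alpha$. So $\beta$ is small whenever $\alpha$ is.

Part 2 is trivial for $x=y$. Otherwise prescribe the first return to $x$ after a visit to $y$, which gives $\alpha\le g(x,y)+g(y,x)$. For part 3 prescribe the first return to $x$, which gives $\alpha\le Q(x,\Xi)+\sum_{z\in C}Q(x,z)g(z,x)$. In each case $\alpha$ is small, and $\beta$ bounds the probability in question. ∎

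**Proposition 1 (Agreement with the skeleton).** *In a chain with skeleton $(S,P,L)$, we have $\deg\Pr_s(A\,U\,B)\ge Po_s(A\,U\,B)$ for all $s\in S$ and $A,B\subseteq S$. Equality holds for all $s,A,B$ if and only if, for every $r\in(0,1]$, no edge of positive weight leaves a bottom strongly connected component of the graph $\{P\ge r\}$.*

*Proof.* A positive value of $Po_s(A\,U\,B)$ is the degree of the probability of one finite witnessing path. This gives the inequality.

If a positive edge leaves a bottom component $C$ of $\{P\ge r\}$, then the chain leaves $C$ almost surely. In the skeleton, the possibility of leaving $C$ is below $r$.

Conversely, suppose $Po_s(A\,U\,B)<r\le\deg\Pr_s(A\,U\,B)$, with $r$ rational. Then $s\in A\setminus B$. Let $W$ consist of the states reachable from $s$ within $A\setminus B$ by edges of weight at least $r$, and put $\Xi=(A\cup B)\setminus W$. No edge of weight at least $r$ goes from $W$ to $\Xi$. Every path from $s$ satisfying $A\,U\,B$ leaves $W$ into $\Xi$, so $W$ leaks at level $[r,1]$.

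By Lemma 1(3), a minimal leaking subset of $W$ is closed under edges of weight at least $r$. It therefore contains a bottom component of $\{P\ge r\}$. By Lemma 1(1), a positive edge leaves that component. ∎

## 3. Satisfiability over rare-transition chains

### 3.1. Types and ranked graphs

Fix a formula $\Lambda$. List its levels, together with $(0,1]$ and $\{1\}$, as $\ell_0\supsetneq\ell_1\supsetneq\dots\supsetneq\ell_k$. Thus $k\ge1$. We write $j$ for $\ell_j$.

A *type* is a set $s$ of subformulas of $\Lambda$ that respects $\mathit{true}$, $\neg$ and $\wedge$, and satisfies the following condition. For each subformula $\langle A\rangle_j\Phi$ with $A\notin s$, we have $\langle A\rangle_j\Phi\in s$ if and only if $\Phi\in s$. Let $T$ be the set of types, put $N=|T|\le2^{|\Lambda|}$, and write $[\Phi]=\{s\in T:\Phi\in s\}$.

A *rank* is an element of $H=\{0,\dots,4N\}^k$, ordered lexicographically. Write $a<_jb$ if the first $j$ coordinates of $a$ lexicographically precede those of $b$, and $a\le_jb$ if $b<_ja$ fails. In particular, $\le_0$ always holds and $<_0$ never does. A higher rank will mean that an edge is traversed less often.

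**Definition 2 (Ranked graph).** Let $\Omega\subseteq T$. A *ranked graph over $\Omega$* is an edge set $G\subseteq(T\setminus\Omega)\times T$ with a map $h:G\to H$. The following conditions must hold for each edge $e=(s,t)$ and all subformulas $X_j\Phi$ and $E=\langle A\rangle_j\Phi$ of $\Lambda$.

- **(R1)** A possibly empty path with all ranks $\le h(e)$ leads from $t$ to $\{s\}\cup\Omega$.
- **(R2)** If $X_j\Phi\in s$, an edge of rank $\le_jh(e)$ leads from $s$ to $[\Phi]$.
- **(R3)** If $X_j\Phi\notin s$ and $\Phi\in t$, some edge from $s$ has rank $<_jh(e)$.
- **(R4)** If $A,E\in s$, a path within $[E]$ leads from $s$ to $\Omega\cup(T\setminus[A])$. If also $E\notin t$, there is such a path with all ranks $\le_jh(e)$.
- **(R5)** If $A\in s$, $E\notin s$ and $E\in t$, a path with all ranks $<_jh(e)$ leads from $s$ to $\Omega\cup(T\setminus[A])\cup[E]$.

The *domain* of the graph is the set of sources of its edges.

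The set $\Omega$ stands for types that have already been realized. By (R1), every edge ends in the domain or in $\Omega$.

### 3.2. Computing the ranks

**Proposition 2 (The largest ranked graph).** *For each $\Omega$, some ranked graph over $\Omega$ contains the edges of every other one. It can be computed in time $2^{O(k|\Lambda|)}$.*

*Proof.* Give absent edges the rank $\infty$. Start with all pairs in $(T\setminus\Omega)\times T$ at the least rank. While some edge violates one of (R1)–(R5), replace its rank by the next element of $H\cup\{\infty\}$.

Let $h^*$ be any ranked graph over $\Omega$. We claim that $h\le h^*$ throughout. Suppose $h\le h^*$ and $h(e)=h^*(e)<\infty$. The edges and paths that witness the conditions for $e$ under $h^*$ are present under $h$, with no greater ranks. So $e$ is not raised, and the claim follows.

There are at most $N^2(4N+1)^k$ updates, and each condition is a reachability test. The final graph satisfies all the conditions. ∎

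**The procedure.** Compute the domain $U_1$ of the largest ranked graph over $\varnothing$. Then compute the domain $U_2$ of the largest ranked graph over $U_1$. Accept if some type in $U_1\cup U_2$ contains $\Lambda$.

### 3.3. From ranked graphs to Markov chains

**Theorem 1 (Realization).** *If $U_1\cup U_2$ is nonempty, it is the state set of a chain in which $s\models\Phi$ if and only if $\Phi\in s$, for every subformula $\Phi$ of $\Lambda$.*

*Proof.* Choose $d_i\in\ell_{i-1}\setminus\ell_i$, so that $0<d_1<\dots<d_k<1$. Put $\varepsilon_i=\eta_{d_i}$ and $\varepsilon^a=\prod_i\varepsilon_i^{a_i}$. If ranks $a<b$ first differ in coordinate $i$, then for large $n$
$$
\varepsilon_i^{4N+1}\le\varepsilon^b/\varepsilon^a\le\varepsilon_i^{1/2}.
$$
The quotient thus has degree $d_i$, and it is $j$-large exactly when $j<i$.

*The chain.* Treat the two graphs separately, writing $(U,\Omega)$ for $(U_1,\varnothing)$ or $(U_2,U_1)$. For each edge $e$, let $\gamma_e$ be $e$ followed by a path from (R1). Send a flow of amount $\varepsilon^{h(e)}$ along $\gamma_e$, and let $c$ be the sum of these flows.

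An edge $e$ lies on $\gamma_e$, and lies on $\gamma_{e'}$ only if $h(e)\le h(e')$. So $c(e)$ is within constant factors of $\varepsilon^{h(e)}$. Write $c(F)$ for the total flow on a set $F$ of edges. If $e\in F$ and $a$ is the least rank in $F$, then
$$
c(e)/c(F)\text{ is }j\text{-large}\iff h(e)\le_ja.\tag{2}
$$
Let $c(s)$ be the total flow on edges with source $s$. Put $Q(s,t)=c(s,t)/c(s)$, and label each type by its atoms. By (2) with $j=0$, this defines a chain.

*An averaging identity.* Each $\gamma_e$ is closed or ends in $\Omega$. Hence the flow out of any $x\in U$ is at least the flow into it. For $Z\subseteq U$, let $\partial Z$ be the set of edges leaving $Z$. The numbers
$$
w(x)=c(x)-\sum_{z\in Z}c(z,x)\qquad(x\in Z)
$$
are nonnegative and sum to $c(\partial Z)$.

Suppose that $\partial Z\ne\varnothing$ and that $f(x)=\sum_yQ(x,y)f(y)$ for all $x\in Z$. Multiplying by $c(x)$ and summing over $Z$ gives
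$$
\sum_{(x,y)\in\partial Z}\frac{c(x,y)}{c(\partial Z)}\,f(y)=\sum_{x\in Z}\frac{w(x)}{c(\partial Z)}\,f(x).\tag{3}
$$
The right side is a convex combination. It is small if $f$ is small throughout $Z$, and large if $f$ is large throughout $Z$.

*Truth.* We use induction on subformulas. The Boolean cases are immediate. For $X_j\Phi\in s$, apply (R2) to an edge of least rank from $s$ and use (2). For $X_j\Phi\notin s$, condition (R3) and (2) make every transition from $s$ to $[\Phi]$ $j$-small.

Let $E=\langle A\rangle_j\Phi$, and let $f(s)$ be the probability of its path event. We show that $f(s)$ is $j$-large exactly when $E\in s$. Outside $[A]$ this follows from the definition of a type. On $[A]$, the function $f$ satisfies the equation required for (3). We treat $U_1$ before $U_2$, so we may assume the claim on $\Omega$.

Suppose that $Z=\{s\in U\cap[A]\cap[E]:f(s)\text{ is small}\}$ is nonempty. By (R4), $\partial Z\ne\varnothing$. Let $e$ have least rank in $\partial Z$. Either $e$ ends in $[E]$, or the second part of (R4) applies to it. In both cases an edge of rank $\le_jh(e)$ leads from $Z$ to some $t\in[E]\setminus Z$. The value $f(t)$ is large. By (2), the left side of (3) is large, whereas the right side is small. This is a contradiction.

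Suppose next that $Z=\{s\in(U\cap[A])\setminus[E]:f(s)\text{ is large}\}$ is nonempty. Since $f$ is positive on $Z$, we have $\partial Z\ne\varnothing$. Consider $e=(x,y)\in\partial Z$. If $E\notin y$, then $f(y)$ is small. If $E\in y$, then (R5) gives an edge in $\partial Z$ of rank $<_jh(e)$, so $c(e)/c(\partial Z)$ is small. Hence the left side of (3) is small, whereas the right side is large. This contradiction completes the induction. ∎

Every accepted formula is therefore satisfiable. The converse will follow from the next section.

## 4. The axiomatization

### 4.1. The axiomatic system

In each scheme, all modalities without a subscript carry the same arbitrary level. Write $\mathrm{Lk}(W,\Xi)$ for $W\wedge\langle W\rangle\Xi$.

- **M1.** All propositional tautologies.
- **M2.** $O(\Phi\vee\Psi)\leftrightarrow O\Phi\vee O\Psi$ and $\neg O\,\mathit{false}$, where $O$ is $X$ or $\langle A\rangle$.
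- **M3.** $X\,\mathit{true}$; also $X_\ell\Phi\to X_m\Phi$ and $\langle A\rangle_\ell\Phi\to\langle A\rangle_m\Phi$ whenever $\ell\subseteq m$.
- **M4.** $\langle A\rangle\Phi\leftrightarrow(\neg A\wedge\Phi)\vee(A\wedge X\langle A\rangle\Phi)$.
- **M5.** $\neg\langle A\rangle A$.
- **M6.** $\langle A\rangle\Phi\leftrightarrow\langle A\wedge Y\rangle\langle A\rangle\Phi$.
- **M7.** $\mathsf{AG}((A\wedge X_0\Phi)\to\Phi)\to(\langle A\rangle_0\Phi\to\Phi)$.
- **M8.** $\mathsf{AG}\,\mathsf{EF}\neg A\to\langle A\rangle\mathit{true}$.

In the last two schemes, $\Xi$ abbreviates $\Phi\wedge\neg W$.

- **M9.** $\mathrm{Lk}(W,\Xi)\to\mathsf{EF}\big((W\wedge X\Xi)\vee\mathrm{Lk}(W\wedge\neg X\neg W,\ \Xi)\big)$.
- **M10.** $\mathrm{Lk}(W,\Xi)\to\mathsf{EF}\big(\mathrm{Lk}(W\wedge Y,\ \Xi)\vee\mathrm{Lk}(W\wedge\neg\langle Y\rangle\neg W,\ \Xi)\big)$.

The rules are modus ponens and replacement of provably equivalent formulas.

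In [1], induction for until is available at every level, and it refutes $\Lambda_\infty$. Here it is kept only at level $0$, as M7. Schemes M9 and M10 take its place at the other levels.

**Proposition 3 (Soundness).** *Every theorem is valid over rare-transition chains.*

*Proof.* The rules preserve validity, and M1–M3 and M5 follow from the definitions and (1). For M4, condition on the first step and apply (1). For M6, condition on the first state outside $A\wedge Y$. Scheme M7 is backward induction along a finite path. The premise of M8 implies that the finite chain leaves $A$ almost surely.

For M9 and M10, identify formulas with their sets of states, and let $s\models\mathrm{Lk}(W,\Xi)$. The $W$-states reachable from $s$ form a leaking set. Choose a minimal leaking subset $C$. Since $W\cap\Xi=\varnothing$, Lemma 1(1) shows that $\mathrm{Lk}(W',\Xi)$ holds throughout $C$ whenever $C\subseteq W'\subseteq W$.

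If no state of $C$ satisfies $X\Xi$, then Lemma 1(3) gives $C\subseteq\neg X\neg W$. This proves M9.

If $C\subseteq Y$, the first disjunct in M10 holds on $C$. Otherwise choose $y\in C\setminus Y$. A path from $C$ whose first state outside $Y$ is also outside $W$ must leave $C$ before visiting $y$. By Lemma 1(2), $C\subseteq\neg\langle Y\rangle\neg W$, so the second disjunct holds on $C$. ∎

### 4.2. Derived rules and the canonical space

**Lemma 2 (Reachability).** *The operator $\mathsf{EF}$ provably preserves $\vee$ and $\mathit{false}$. Each of $\Phi$, $\mathsf{EF}\,\mathsf{EF}\,\Phi$, $X_\ell\Phi$ and $\langle A\rangle_\ell\Phi$ provably implies $\mathsf{EF}\,\Phi$. Furthermore,*
$$
\vdash\langle A\rangle_0\Phi\to\Phi\vee\mathsf{EF}(A\wedge X_0\Phi).\tag{4}
$$

*Proof.* By M2 and replacement, $X_\ell$ and $\langle A\rangle_\ell$ are monotone, and $\vdash\Psi$ implies $\vdash\mathsf{AG}\,\Psi$. So M3 and M7 yield the following rule: from $\Phi\to\Psi$ and $(A\wedge X_0\Psi)\to\Psi$, infer $\langle A\rangle_\ell\Phi\to\Psi$.

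By M4, $\vdash(\Phi\vee X_0\mathsf{EF}\,\Phi)\to\mathsf{EF}\,\Phi$. With M3 this handles $\Phi$ and $X_\ell\Phi$. The rule with $\Psi=\mathsf{EF}\,\Phi$ gives the other two implications and the monotonicity of $\mathsf{EF}$. Taking $\Psi=\mathit{false}$ and $\Psi=\mathsf{EF}\,\Phi_1\vee\mathsf{EF}\,\Phi_2$ gives the preservation claims. For (4), take $\Psi$ to be its consequent. ∎

Let $\mathcal X$ be the compact Stone space of maximal consistent sets. Formulas, up to provable equivalence, are its clopen subsets, and we identify the two.

Let $O$ be $X_\ell$, $\langle A\rangle_\ell$ or $\mathsf{EF}$. Call $y$ an *$O$-successor* of $x$ if $x$ satisfies $O\Phi$ whenever $y$ satisfies $\Phi$. The $O$-successors of $x$ form a closed set. By the existence lemma for normal modal logics [18], $x$ satisfies $O\Phi$ exactly when some $O$-successor satisfies $\Phi$.

A *final set* is a minimal nonempty closed set containing all $\mathsf{EF}$-successors of its points. The $\mathsf{EF}$-successor relation is reflexive and transitive. By compactness and Zorn's lemma, every point has an $\mathsf{EF}$-successor in a final set. By minimality, each point of a final set $K$ has exactly $K$ as its set of $\mathsf{EF}$-successors.

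### 4.3. Traps and the last step of an exit

**Definition 3 (Trap).** An *$\ell$-trap* is a nonempty closed set $B\subseteq\mathcal X$ that contains all $X_\ell$-successors of its points, and all their $\langle Y\rangle_\ell$-successors for every clopen $Y$ with $B\not\subseteq Y$.

This mirrors Lemma 1(2–3): a trap can be left at level $\ell$ only by waiting in a region that contains all of it.

The space $\mathcal X$ and all final sets are traps at every level. By M3, an $m$-trap is an $\ell$-trap when $\ell\subseteq m$. The intersection of a nested family of $\ell$-traps is an $\ell$-trap. By compactness, it is contained in a clopen set only if some member of the family is.

**Lemma 3 (Last step).** *Let $B$ be an $\ell$-trap, and let $Y,\Xi$ be disjoint clopen sets with $B\not\subseteq Y$. Suppose that some $x\in B\cap Y$ satisfies $\langle Y\rangle_\ell\Xi$. Then at least one of the following holds.*

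1. *Some point of $B\cap Y$ satisfies $X_\ell\Xi$.*
2. *There is an $\ell$-trap $B'\subseteq B\cap Y$ that meets $\langle D\rangle_\ell\Xi$ for every clopen $D$ with $B'\subseteq D\subseteq Y$.*

*Proof.* We omit $\ell$. For clopen sets $W\subseteq W'\subseteq Y$, scheme M4 gives $\Xi\subseteq\langle W'\rangle\Xi$. Then M6 gives
$$
\langle W\rangle\Xi\subseteq\langle W'\rangle\Xi.\tag{5}
$$
Call a clopen $W\subseteq Y$ *live* if $\mathrm{Lk}(W,\Xi)\ne\varnothing$. By (5), liveness passes to larger clopen subsets of $Y$.

For each clopen $V\supseteq B$, the set $Y\cap V$ is live. Indeed, by M6, $x$ has a $\langle Y\cap V\rangle$-successor $z$ satisfying $\langle Y\rangle\Xi$. Since $B$ is a trap, $z\in B\subseteq V$. By M5, $z\notin Y$, and then M4 gives $z\in\Xi$.

These sets $Y\cap V$ form a filter of clopen subsets of $Y$. Extend it to a filter $\mathcal F$ that is maximal among filters consisting of live sets. Put $B'=\bigcap\mathcal F$, a nonempty closed subset of $B\cap Y$. For every clopen $V$,
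$$
B'\subseteq V\iff W\cap V\text{ is live for all }W\in\mathcal F.\tag{6}
$$
The forward direction follows from compactness, and the reverse direction from maximality. On the right, it suffices to check the sets $W\in\mathcal F$ below any one member of $\mathcal F$.

Let $B'\subseteq D\subseteq Y$ with $D$ clopen. By (6) and (5), every member of $\mathcal F$ meets $\langle D\rangle\Xi$. By compactness, so does $B'$.

It remains to show that $B'$ is a trap if alternative 1 fails. Fix $V\in\mathcal F$.

Some $W_0\in\mathcal F$ is disjoint from $X\Xi$. For $W\in\mathcal F$ with $W\subseteq V\cap W_0$, scheme M9 and $\mathsf{EF}\varnothing=\varnothing$ show that $W\cap\neg X\neg W$ is live. Hence so is $W\cap\neg X\neg V$. By (6), $B'\subseteq\neg X\neg V$.

Now let $Y'$ be clopen with $B'\not\subseteq Y'$. By (6), there is $W_1\in\mathcal F$ such that $W_1\cap Y'$ is not live. For $W\in\mathcal F$ with $W\subseteq V\cap W_1$, scheme M10 shows that $W\cap\neg\langle Y'\rangle\neg W$ is live. As before, $B'\subseteq\neg\langle Y'\rangle\neg V$.

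All the successors named in Definition 3 therefore lie in every $V\in\mathcal F$, and hence in $B'$. ∎

### 4.4. From consistency to ranked graphs

Return to the types of $\Lambda$. By M4, the subformulas true at a point of $\mathcal X$ form a type. We identify a type, or a set of types, with the corresponding clopen set of points. A set $Z$ of types *splits* another such set if it contains some but not all of its members.

**Proposition 4 (Ranking the consistent types).** *Suppose that either*

- *(a) $K$ is a final set and $\Omega=\varnothing$; or*
- *(b) $K=\mathcal X$, and $\Omega\subseteq T$ contains every type that meets a final set.*

*Then there is a ranked graph over $\Omega$ whose domain contains every type outside $\Omega$ that meets $K$.*

*Proof.* Let $Z\subseteq T\setminus\Omega$ with $K\not\subseteq Z$. In both cases $\mathsf{EF}\neg Z$ holds throughout $K$, and hence so does $\mathsf{AG}\,\mathsf{EF}\neg Z$. By M8,
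$$
K\subseteq\langle Z\rangle_k\mathit{true}.\tag{7}
$$

We build $G$ by adding edges, starting from $G=\varnothing$. Put $G^+=G\cup(\Omega\times T)$. A *block* is a strongly connected component of the current $G^+$ that contains a cycle, possibly a loop. A closed set is *settled* if it is contained in one block. A trap $B\subseteq K$ is *eligible* if $B=K$ or $B\cap\Omega=\varnothing$.

We keep a counter $a\in\mathbb N^k$, initially zero, and call $\mathrm{Run}(0,K)$. A call $\mathrm{Run}(j,B_j)$ has three steps.

1. Let $\Pi_j$ be the current family of blocks, except that $\Pi_0=\varnothing$. Let $\widehat B_j$ consist of the types that meet $B_j$ or belong to a member of $\Pi_j$ that meets $B_j$.
2. If $j<k$, repeat the following while $B_j$ is unsettled: choose a minimal eligible unsettled $(j+1)$-trap $B_{j+1}\subseteq B_j$, increase $a_{j+1}$ by one, and call $\mathrm{Run}(j+1,B_{j+1})$. After the loop, increase $a_{j+1}$ once more. If $j=k$, skip this step.
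3. Add to $G$, with rank $a$, each new pair $(s,t)\in(\widehat B_j\setminus\Omega)\times\widehat B_j$ that is $i$-safe for all $i\le j$.

Here $(s,t)$ is *$i$-safe* if

- (α) $K\cap s\cap X_it\ne\varnothing$, or
- (β) $s$ belongs to some $D\in\Pi_i$ with $D\cap\langle D\rangle_it\ne\varnothing$.

The symbols $B_i$ and $\Pi_i$ always refer to the current or enclosing call of level $i$. The choice in step 2 is possible by Zorn's lemma, because $B_j$ is itself an eligible unsettled $(j+1)$-trap. By M3, (α) at level $j$ implies (α) at all levels $i\le j$. Since $\Pi_0=\varnothing$, the source of every edge meets $K$.

*Claim 1: exits produce edges.* In a call of level $j$, let $Z\subseteq T\setminus\Omega$ split no member of $\Pi_j$, and suppose $B_j\not\subseteq Z$. Let $t\in T\setminus Z$, and suppose that a point of $B_j\cap Z$ satisfies $\langle Z\rangle_jt$. Then $t$ meets $B_j$, and some $s\in Z\cap\widehat B_j$ makes $(s,t)$ $i$-safe for all $i\le j$. In particular, $(s,t)$ is an edge after step 3.

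The type $t$ meets $B_j$ because $B_j$ is a $j$-trap. We find $s$ by induction on $j$. For $j=0$, formula (4) gives a point of $K\cap Z$ satisfying $X_0t$, and we take its type.

For $j>0$, apply Lemma 3. Under its first alternative, take the type of the point it provides. Under the second, $B'$ is an eligible $j$-trap properly contained in $B_j$. By the minimality of $B_j$, it lies in some $D\in\Pi_j$. Then $D\subseteq Z\cap\widehat B_j$, and a point $y\in B'$ satisfies $\langle D\rangle_jt$. So $(s,t)$ is $j$-safe for every $s\in D$.

Blocks only grow, so $D$ splits no member of $\Pi_{j-1}$. Also $B_{j-1}\not\subseteq D$, and the point $y\in B_{j-1}\cap D$ satisfies $\langle D\rangle_{j-1}t$. The induction hypothesis supplies an $s\in D$ that works for all $i<j$. This proves Claim 1.

*Claim 2: every call terminates, with $\widehat B_j$ inside one block, and $a$ stays in $H$.*

First let $j=k$. After step 3, let $Z$ be the set of types reachable in $G^+$ from a given $s\in\widehat B_k$. If $Z$ contains a type of $\Omega$, then $Z=T$. Otherwise $Z\subseteq T\setminus\Omega$, and $Z$ meets $B_k$ and splits no block. If $B_k\not\subseteq Z$, then (7), M2 and M5 give a point of $B_k\cap Z$ satisfying $\langle Z\rangle_kt$ for some $t\notin Z$. Claim 1 then gives an edge leaving $Z$, which is impossible. Hence $\widehat B_k\subseteq Z$ in both cases.

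So $\widehat B_k$ lies in one strongly connected component. A point of $B_k$ has an $X_k$-successor in $B_k$, and the pair of their types is in $G^+$. The component therefore contains a cycle and is a block.

Consider twice the number of types in blocks, minus the number of blocks. This quantity lies in $[0,2N]$ and increases whenever the family of blocks changes. Each completed call of positive level changes that family, because it settles an unsettled set. Downward induction on $j$ shows that all loops terminate. There are at most $2N$ calls of each level, so each coordinate of $a$ is at most $4N$. For $j<k$, the loop leaves $B_j$ settled, so $\widehat B_j$ is already inside one block before step 3. This proves Claim 2.

The counter never decreases, and we have two further facts about ranks.

- **(F1)** During a call of level $j$, the first $j$ coordinates of $a$ are constant. If $j\ge1$, all edges present at its start have rank $<_ja$.
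- **(F2)** Suppose that $e$ is added in step 3 of a call of level $i<k$. Just before that step, both ends of $e$ lie in one block, and all edges have rank $<_{i+1}h(e)$.

At the end $K$ is settled, so every type outside $\Omega$ that meets $K$ is a source. It remains to check Definition 2.

*Condition (R1).* By Claim 2, an edge $(s,t)$ lies on a cycle of $G^+$ immediately after the step that adds it. Follow this cycle from $t$ until it first reaches $\{s\}\cup\Omega$.

*Conditions (R3) and (R5).* Let $e=(s,t)$ be added in step 3 of a call of level $i$. Under the hypothesis of either condition, (α) fails at level $j$; for (R5) this uses M4. There is then a block $D\ni s$, at a stage when all edges had rank $<_jh(e)$, such that
$$
t\in D\quad\text{or}\quad D\cap\langle D\rangle_jt\ne\varnothing.
$$
For $j\le i$ this follows from (β) and (F1). For $j>i$ it follows from (F2).

Since $s\notin\Omega$ lies on a cycle at that stage, (R3) holds.

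For (R5), we show that $D\not\subseteq[A]\setminus[E]$. This is clear if $t\in D$. Otherwise a point of $D$ satisfies $\langle D\rangle_jE$, and if $D\subseteq[A]$ this point satisfies $E$ by M6. Now follow a path of that stage within $D$, from $s$ to a type outside $[A]\setminus[E]$. Stop early if it enters $\Omega$.

*Condition (R2).* Let $X_j\Phi\in s$, and let $e_0$ be an earliest edge from $s$. Before $e_0$ is added, $s$ belongs to no block. By (F2), $e_0$ is added by a call of level $k$. As $s\in\widehat B_k$ is in no member of $\Pi_k$, it meets $B_k\subseteq B_j$.

A point of $s\cap B_j$ has an $X_j$-successor in $B_j$ satisfying $\Phi$. Let $t'$ be its type. By (α), the pair $(s,t')$ is an edge when the level-$j$ call returns. By (F1), its rank is $\le_jh(e_0)$, and $h(e_0)$ is the least rank of an edge from $s$.

*Condition (R4).* We first prove the following statement.

(†) If $Z\subseteq([A]\cap[E])\setminus\Omega$ contains a source, then some edge from $Z$ to $[E]\setminus Z$ has rank $\le_j$ that of every edge leaving $Z$.

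The set $Z$ meets $K$. A point of $K\cap Z$ satisfies $E$, and hence $\mathsf{EF}\neg A$, so $K\not\subseteq Z$. Thus $Z$ splits the block that finally contains $K$, and some edge leaves $Z$.

Let $e_0$ be an earliest such edge. Before it is added, $Z$ splits no block. By (F2), it is added by a call of level $k$, and $Z$ splits no member of $\Pi_k$ or $\Pi_j$. Both ends of $e_0$ are in $\widehat B_k$, so $B_k$ meets both $Z$ and its complement. The same is then true of $B_j$.

By M6, a point of $B_j\cap Z$ satisfies $\langle Z\rangle_jE$. By M2 and M5, it satisfies $\langle Z\rangle_jt'$ for some $t'\in[E]\setminus Z$. Claim 1 and (F1) give an edge from $Z$ to $t'$ of rank $\le_jh(e_0)$. This proves (†).

Now let $e=(s,t)$ with $A,E\in s$, and let $Z$ be the set of types reachable from $s$ within $[E]$. By (†), we cannot have $Z\subseteq[A]\setminus\Omega$. This is the first part of (R4). If $E\notin t$, define $Z$ using only edges of rank $\le_jh(e)$. Then $e$ leaves $Z$, so (†) again excludes $Z\subseteq[A]\setminus\Omega$. This is the second part. ∎

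### 4.5. Weak completeness and decidability

**Theorem 2 (Completeness, small models and complexity).** *For a formula $\Lambda$ of the unbounded language, written with the primitive operators, the following are equivalent.*

1. *$\Lambda$ is satisfiable in a finite rare-transition chain.*
2. *$\neg\Lambda$ is not derivable from M1–M10.*
3. *The procedure of Section 3.2 accepts $\Lambda$.*
4. *$\Lambda$ is satisfiable in a chain with at most one state per type, hence with at most $2^{|\Lambda|}$ states.*

*Consequently, the system is sound and weakly complete over finite rare-transition chains. Satisfiability over these chains is EXPTIME-complete and is decidable in time $2^{O(|\Lambda|^2)}$.*

*Proof.* Proposition 3 gives $1\Rightarrow2$, Theorem 1 gives $3\Rightarrow4$, and $4\Rightarrow1$ is trivial.

For $2\Rightarrow3$, Propositions 2 and 4(a) show that $U_1$ contains every type meeting a final set. Proposition 4(b) therefore applies with $\Omega=U_1$. So $U_1\cup U_2$ contains the type of every point of $\mathcal X$, and one of these points satisfies $\Lambda$.

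Applying $1\Leftrightarrow2$ to negations gives soundness and weak completeness. The time bound follows from Proposition 2 and $k\le|\Lambda|+1$.

For hardness, we use the EXPTIME-completeness of finite satisfiability for qualitative PCTL [7]. Translate its probability bounds $>0$ and $=1$ into $Po_{>0}$ and $Ne_{\ge1}$. A finite Markov chain, viewed as a constant sequence, is a rare-transition chain. Conversely, all matrices $Q_n$ of a chain have the same support, and each satisfies a qualitative formula exactly where the chain satisfies its translation. So the translation preserves satisfiability in both directions. ∎

**Remark 1 (Negligible probabilities).** Suppose that only the levels $>0$ and $\ge1$ occur. Then $Po_{\ge1}(\varphi)$ may instead be read as "the probability of $\varphi$ has a positive limit", and the same formulas are satisfiable. To see this, assign degree $1$ to sequences with positive limit, $1/2$ to positive sequences tending to zero, and $0$ to the zero sequence. Monotonicity and the laws (1) still hold, so soundness is unchanged. The proof of Theorem 1 applies with $k=1$ and $\varepsilon_1=1/n$.

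## 5. Conclusion

Reading possibility degrees as magnitudes of probabilities preserves the max–min semantics on finite horizons and changes it for unbounded until. Over finite state spaces, the resulting logic is incomparable with finitely-valued PoCTL but has the same complexity. Finitely many schemes axiomatize it. Induction for until is kept at the level of positive probability, and at the other levels two principles about minimal leaking sets replace it.

Finiteness of the state space is used in M8, in Lemma 1 and in the reduction of release to until. We do not treat countably infinite chains, chains whose size grows with $n$, or succinctly encoded step bounds. We also leave open whether M9 and M10 are independent of the other schemes.
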